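# How Many Times Must You Call Your Own Algorithm? The Phase Complexity of Differentially Private Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Phased output perturbation makes a non-private solver differentially private by calling it on logarithmically many regularized problems in sequence. We ask how many of these phases a minimax problem needs. Let $\alpha=\sqrt d/(n\varepsilon)$ be the optimal privacy error. For every fixed $K$, we show that the best empirical strong duality gap achievable in $K$ phases on Lipschitz convex-concave losses is $\alpha^{1-1/(K+1)}$, up to constants and a factor $\sqrt{\log(1/\delta)}$. The same holds for the population gap when the privacy error dominates. The lower bound allows exact solvers, arbitrary privacy mechanisms, adaptive regularization and $\alpha^{-o(1)}$ parallel calls per phase. Since minimization attains $\alpha^{1-2^{-K}}$, the maximizing player increases the required number of phases exponentially. Near-optimal accuracy takes $O(\log\log n)$ calls for minimization, but $\Omega(\sqrt{\log n})$ calls for minimax problems, even smooth ones.

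## 1 Introduction

A convenient way to train a model with differential privacy (DP) is to run an existing solver and add noise to its answer. One such call is generally suboptimal. Feldman, Koren and Talwar [1] recovered the optimal rate for private stochastic convex optimization (DP-SCO) by repeating the procedure. Each phase is regularized more strongly than the last, and is centered at the previous noisy answer.

Zhang, Thekumparampil, Oh and He [2] developed this idea into a "bring your own algorithm" framework for private stochastic minimax optimization (DP-SMO),
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\;F(x,y)=\mathbb E_\xi[f(x,y;\xi)].$$
They use $\log n$ phases for both DP-SCO and DP-SMO. Each phase is a complete solver run that must wait for the previous one. This suggests a question: *what accuracy can $K$ phases achieve, and does a maximizing player change the answer?*

Write $\alpha=\sqrt d/(n\varepsilon)$ and $\bar\alpha=1/\sqrt n+\alpha\sqrt{\log(1.25/\delta)}$. Our contributions are as follows.

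- We prove a lower bound of order $\alpha^{1-1/(K+1)}$ for $K$ phases (Theorem 5). It holds even when only the primal variable is requested. A noisy proximal point method attains the same exponent (Theorem 4).
- We deduce an exponential separation from minimization. For example, the exponent $0.99$ takes at most $7$ phases for Lipschitz minimization and exactly $99$ for Lipschitz minimax problems.
- We show that the obstruction survives smoothness and parallelism. Smoothness can save at most half of the phases. With $P$ calls per phase, near-optimal accuracy requires $\Omega(\sqrt{\log n/\log 2P})$ phases (Corollary 6).

**Table 1.** Population excess risk or strong duality gap, for $L=D=1$. In the rows with $K$ phases, factors depending only on $K$ are omitted.

| Setting | Phases | Upper bound | Lower bound |
|---|---|---|---|
| Convex | $O(\log n)$ | $\bar\alpha$ [1] | $\alpha$ [3] |
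| Convex | $K$ | $\bar\alpha^{1-2^{-K}}$ (Prop. 3) | $\alpha$ [3] |
| Convex-concave, smooth | $O(\log n)$ | $\bar\alpha\log^2n$ [4] | $\alpha$ [3] |
| Convex-concave, Lipschitz | $K$ | $\bar\alpha^{1-1/(K+1)}$ (Thm. 4) | $\alpha^{1-1/(K+1)}$ (**Thm. 5**) |
| Convex-concave, $1$-smooth | $K$ | $\bar\alpha^{1-1/(K+1)}$ (Thm. 4) | $\alpha^{1-1/(2K+1)}$ (**Thm. 5**) |

**Related Works:** The convex-concave guarantee in [2] concerns the weak duality gap. Bassily, Guzmán and Menart [4] obtained the near-optimal strong gap by recursive regularization, again with logarithmically many phases. Our upper bound is a variant of their method and of the inexact proximal point method [5]. Lowy and Razaviyayn [6] studied output perturbation with a single call. The lower bounds of [3] apply to every private algorithm, but do not depend on the number of phases.

The closest lower-bound model is that of Menart and Nikolov [7], who count gradient evaluations behind a private oracle. Our oracle solves an entire regularized problem exactly. Revealing one hidden level per round is a classical proof strategy [8], also used for proximal oracles [9], and sparsity on a simplex underlies lower bounds for Frank–Wolfe methods [10]. The new ingredient is a game in which every call either has a sparse solution at the current level or loses the finer levels to privacy. Objective perturbation [11] keeps part of its query secret and lies outside our model.

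**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathrm{proj}$ is Euclidean projection, $\Delta_M$ is the probability simplex in $\mathbb R^M$, and $\mathbf 1$ is the all-ones vector. We write $z=(x,y)$.

## 2 Preliminaries

### 2.1 Differential Privacy

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability given by the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its outputs on datasets differing in one sample are $(\varepsilon,\delta)$-close. As in [2], we take $\varepsilon\in(0,1)$ and $\delta\in(0,1/n)$.

**Lemma 1** (see [12]).

1. Adding $\mathcal N(0,\sigma^2I)$ to a map of sensitivity $s$ is $(\varepsilon,\delta)$-DP when $\sigma=s\sqrt{2\log(1.25/\delta)}/\varepsilon$.
2. Changing $k$ samples in the input of an $(\varepsilon,\delta)$-DP algorithm gives $(k\varepsilon,ke^{k\varepsilon}\delta)$-close outputs.
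3. If two adaptive $T$-step processes have $(\varepsilon,\delta)$-close next steps after every history, their transcripts are $(T\varepsilon,T\delta)$-close.

### 2.2 Stochastic Minimax Optimization

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact convex subsets of the ball of radius $D$. Let $\mathcal F$ be the class of $L$-Lipschitz convex-concave losses with $\ell$-Lipschitz gradient. Put $\kappa=\ell D/L\in[1,\infty]$, where $\kappa=\infty$ imposes no smoothness. We identify a sample with its loss, so a dataset is an element of $\mathcal F^n$.

The *primal function* is $\Phi(x)=\max_yF(x,y)$, and the *strong duality gap* is
$$\mathrm{Gap}(x,y)=\Phi(x)-\min_{x'}F(x',y)\;\ge\;\Phi(x)-\min\Phi .$$
The empirical gap uses the sample average $\hat F_S$ in place of $F$.

**Lemma 2** ([13]; also proved in [2]). Let $G$ be $\mu$-strongly convex and $\mu$-strongly concave. The saddle point $\hat z$ of $\hat F_S+G$ has sensitivity at most $2L/(\mu n)$. For i.i.d. samples,
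$$\max_y\mathbb E[(F+G)(\hat x,y)]-\min_x\mathbb E[(F+G)(x,\hat y)]\le \frac{3L^2}{\mu n}.$$

### 2.3 Phased Methods

A *call* specifies a nonempty batch $I\subset[n]$, parameters $\mu_x,\mu_y>0$, a center $(c_x,c_y)\in\mathcal X\times\mathcal Y$, and a randomized map $\mathcal M$. Its *answer* is the exact saddle point $\hat z$ on $\mathcal X\times\mathcal Y$ of
$$\frac1{|I|}\sum_{i\in I}f_i(x,y)+\frac{\mu_x}2\|x-c_x\|^2-\frac{\mu_y}2\|y-c_y\|^2 .$$
The method sees only the *release* $\mathcal M(\hat z)$. For each call, the map from the dataset to the release must be $(\varepsilon,\delta)$-DP on $\mathcal F^n$.

A *$(K,P)$-method* runs $K$ phases of $P$ calls each. The calls of a phase are arbitrary randomized functions of the releases from earlier phases. The final output is a randomized function of all releases. Every call may use the whole dataset and the whole privacy budget, which only strengthens a lower bound.

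This model contains the phased algorithms of [2] and the algorithm for smooth losses in [4], when these are run with an exact solver and their noisy iterates are projected onto the domain. Our upper bounds use the following $(K,1)$-method, with $K\le n$.

> **Algorithm 1: Phased Output Perturbation**
>
> **Input:** disjoint batches $S_1,\dots,S_K$ of size $\bar n=\lfloor n/K\rfloor$, parameters $\mu_1,\dots,\mu_K$, and a feasible $\tilde z_0$.
>
> For $k=1,\dots,K$:
> 1. Obtain the answer $\hat z_k$ on $S_k$ with $\mu_x=\mu_y=\mu_k$ and center $\tilde z_{k-1}$.
> 2. Set $\tilde z_k=\mathrm{proj}_{\mathcal X\times\mathcal Y}(\hat z_k+\mathcal N(0,\sigma_k^2I))$, where $\sigma_k=2L\sqrt{2\log(1.25/\delta)}/(\mu_k\bar n\varepsilon)$.
>
> **Output:** $\tilde z_K$.

Each sample enters one phase, so Lemmas 1 and 2 show that the entire algorithm is $(\varepsilon,\delta)$-DP. For its analysis, rescale to $L=D=1$ and put $\zeta=8K\bar\alpha$. Since $\bar n\ge n/(2K)$,
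$$\big(\mathbb E\|\tilde z_k-\hat z_k\|^2\big)^{1/2}\le \frac{8K\alpha\sqrt{\log(1.25/\delta)}}{\mu_k}\le\frac{\zeta}{\mu_k}.\tag{1}$$

## 3 Differentially Private Stochastic Convex Optimization

We first record the baseline where $\mathcal Y$ is a single point. It only retunes the analysis of [1, 2], and we include it for comparison.

**Proposition 3.** With suitable $\mu_k$, Algorithm 1 has expected excess population risk $O(K^2LD\,\bar\alpha^{1-2^{-K}})$.

*Proof.* The claim is trivial if $\zeta>1$. Otherwise let $\rho=\zeta^{-2^{-K}}$ and $\mu_k=\zeta\rho^{2^k-1}$. Let $\hat x_0$ minimize $F$. Apply Lemma 2 in phase $k$, conditionally on the past and with comparator $\hat x_{k-1}$. Summing gives
$$\mathbb EF(\tilde x_K)-F(\hat x_0)\le\mathbb E\|\tilde x_K-\hat x_K\|+\sum_{k=1}^K\Big(\frac{\mu_k}2\mathbb E\|\hat x_{k-1}-\tilde x_{k-1}\|^2+\frac3{\mu_k\bar n}\Big).$$
We have $\mu_1=\zeta/\mu_K=\zeta\rho$, and $\mu_k\zeta^2/\mu_{k-1}^2=\zeta\rho$ for $k\ge2$. Also $3/\bar n\le\zeta^2$. By (1), the right side is $O(K\zeta\rho)$. ∎

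## 4 Differentially Private Stochastic Minimax Optimization

### 4.1 An Upper Bound for Convex-Concave Functions

In Section 3, the noise of one phase enters the next phase quadratically. For the duality gap it enters linearly, which leads to a geometric schedule.

**Theorem 4.** With suitable $\mu_k$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Gap}(\tilde z_K)=O\big(K^2LD\,\bar\alpha^{K/(K+1)}\big).$$
If every phase instead uses all of $S$ with budget $(\varepsilon/K,\delta/K)$, the same bound holds for the empirical gap, with $\alpha\sqrt{\log(1.25K/\delta)}$ in place of $\bar\alpha$.

*Proof.* Let $T$ be the saddle operator of $F$, including the normal cone of the domain. Let $J_k=(I+T/\mu_k)^{-1}$. Both $J_k$ and $I-J_k$ are nonexpansive [5]. Define
$$z_k=J_k\tilde z_{k-1},\qquad u_k=\mu_k(\tilde z_{k-1}-z_k)\in T(z_k).$$
Lemma 2 and strong convexity-concavity give $\mathbb E\|\hat z_k-z_k\|^2\le6/(\mu_k^2\bar n)$. With the first inequality of (1), this yields $\mathbb E\|\tilde z_k-z_k\|\le\zeta/\mu_k$.

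For $k\ge2$ we have $z_{k-1}=J_k(z_{k-1}+u_{k-1}/\mu_k)$, so $\mu_k\|(I-J_k)z_{k-1}\|\le\|u_{k-1}\|$. Hence
$$\|u_k\|\le\|u_{k-1}\|+\mu_k\|\tilde z_{k-1}-z_{k-1}\|.$$
The domain has diameter at most $3$, so $\|u_1\|\le3\mu_1$ and $\mathrm{Gap}(z_K)\le3\|u_K\|$. The gap is $2$-Lipschitz. With $\rho=\zeta^{-1/(K+1)}$ and $\mu_k=\zeta\rho^k$, we obtain
$$\mathbb E\,\mathrm{Gap}(\tilde z_K)\le9\zeta\rho+3(K-1)\zeta\rho+2\rho^{-K}=(3K+8)\zeta^{K/(K+1)}.$$
For the empirical statement, use the operator of $\hat F_S$. Then $z_k=\hat z_k$ and only the noise remains. ∎

### 4.2 A Lower Bound for Convex-Concave Functions

Our main result shows that no phased method improves this exponent on Lipschitz losses.

**Theorem 5.** There is an absolute constant $C$ with the following property. Let $K,P\ge1$, $d\ge(2P)^{CK}$ and $\alpha\le(2P)^{-CK^2}$. There are domains $\mathcal X,\mathcal Y$ such that, for every $(K,P)$-method, some $f\in\mathcal F$ satisfies
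$$\mathbb E[\Phi(\tilde x)-\min\Phi]\;\ge\;\frac{LD}{(2P)^{CK}}\min\Big\{\alpha^{\frac K{K+1}},\;\kappa^{\frac1{2K+1}}\alpha^{\frac{2K}{2K+1}}\Big\},$$
where $\tilde x$ is the primal output on the dataset $(f,\dots,f)$ and $\Phi$ is the primal function of $f$.

The data distribution is a point mass, so this bounds both the empirical and the population gap. The first term is the minimum whenever $\kappa\ge1/\alpha$. For fixed $K$ and $P$, it then matches the empirical bound of Theorem 4 up to $\sqrt{\log(1/\delta)}$. It also matches the population bound when $d\ge n\varepsilon^2$. For $\kappa=1$, the exponent is the one that Theorem 4 attains with $2K$ phases.

*Proof Sketch.* The primal solution is the average of random vectors attached to the leaves of a tree of depth $K$. Depth $t$ contributes at scale $\rho^{-t}$. The loss contains an inner minimization over distributions $\lambda$ on the leaves, and the maximizing player penalizes deviations of $\lambda$ from uniform.

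Consider a node about which the method knows little. If a call is strongly regularized relative to this node's scale, the maximizer cannot enforce uniformity. The distribution $\lambda$ then uses few children, and the unused subtrees remain hidden.

If a call is weakly regularized, $\lambda$ may use all children. However, the influence of the next scale on the answer can be reproduced by changing $O(1/\varepsilon)$ samples in suitable linear or bilinear games. A private mechanism must hide that influence.

Thus some child remains hidden after each phase. After $K$ phases a leaf is still hidden, and the output misses its contribution. Appendix A gives the full proof. ∎

**Corollary 6.** Fix $\varepsilon$, and let $d=n$ and $\delta=n^{-2}$. Consider the target error $LD\,\mathrm{polylog}(n)/\sqrt n$.

1. For minimization, $O(\log\log n)$ calls suffice.
2. For minimax problems, $O(\log n/\log\log n)$ calls suffice.
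3. For minimax problems, even with $\kappa=1$, a method with $P$ calls per phase needs $\Omega(\sqrt{\log n/\log2P})$ phases.

*Proof.* The first two statements follow from Proposition 3 and Theorem 4. For the third, let $K=\lfloor c\sqrt{\log n/\log2P}\rfloor$ for a small constant $c$. We may assume $K\ge1$. For large $n$, Theorem 5 applies to every method with at most $K$ phases. It gives error at least
$$LD\,\alpha\exp\Big(\frac{\log(1/\alpha)}{2K+1}-CK\log2P\Big)\ge LD\,\alpha\,e^{\Omega(\sqrt{\log n})},$$
which exceeds the target. ∎

## 5 Conclusion

The optimal exponent of phased output perturbation for Lipschitz minimax problems is $K/(K+1)$. Reaching a given exponent therefore takes exponentially more phases than for minimization.

Several questions remain open. For near-optimal accuracy, our bounds leave a gap between $\sqrt{\log n}$ and $\log n/\log\log n$ phases. For $\kappa=1$, they leave a factor of two in $K$. The lower bound does not cover the weak duality gap, secret or infeasible centers, anisotropic regularizers, or mechanisms that jointly process several exact answers.

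## Appendix A. Proof of the Lower Bound

### A.1 The Hard Instance

**Parameters.** Replace $\kappa$ by $\min\{\kappa,1/\alpha\}$. This shrinks $\mathcal F$ and leaves the claimed bound unchanged. Set
$$B=4P^2,\qquad M=B^K,\qquad m=300KP,\qquad\eta=M^{-20},\qquad N=\Big\lfloor\frac d{2Mm}\Big\rfloor,$$
$$\tau=\frac{\sqrt N}{n\varepsilon},\qquad\rho=\min\Big\{\tau^{-\frac1{K+1}},(\kappa/\tau)^{\frac1{2K+1}}\Big\},\qquad\gamma=\frac{\eta\rho\tau}2,\qquad r_t=\frac{\rho^{-t}}2 .$$
For large $C$, the hypotheses give $N\ge1$ and $\alpha\le M^{-21(2K+1)}$. Since $\alpha/\sqrt{4Mm}\le\tau\le\alpha$, it follows that
$$\rho\ge2/\eta,\qquad\tau\le\gamma\le\min\{\rho^{-K},\kappa\rho^{-2K}\}.\tag{2}$$
Rescaling variables and losses maps phased methods to phased methods, and preserves both $\kappa$ and the error divided by $LD$. We therefore take $D=\sqrt N$, $L=14\sqrt N$ and $\ell=14\kappa$.

**One copy.** Take a complete $B$-ary tree of depth $K$, which has $M$ leaves. Write $i_0,\dots,i_K=i$ for the path from the root to a leaf $i$. The variable $x$ has a block $x_\nu\in\mathbb R^m$ for each node $\nu$, and $y\in\mathbb R^M$ has a coordinate for each leaf. Both range over unit balls.

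Draw independent uniform unit vectors in $\mathbb R^m$: one vector $g_\nu$ for each node, and one vector $h_\nu$ for each non-root node. For a leaf $i$, let $v_i$ vanish outside the blocks on its path, and set
$$(v_i)_{i_t}=r_t(g_{i_t}+\eta h_{i_{t+1}})\quad(t<K),\qquad(v_i)_i=r_Kg_i .$$
The part of $v_i$ at depths $t$ and greater has norm at most $2r_t$. In particular, $\|v_i\|\le1$. Let $V$ be the matrix with columns $v_i$. Define
$$H(s)=\max_{\|w\|\le1}\Big\{\langle w,s\rangle-\frac{\|w\|^2}{2\kappa}\Big\},\qquad q(\lambda)=\gamma(\lambda-\mathbf 1/M),$$
$$F_V(x,y)=\min_{\lambda\in\Delta_M}\Big\{H(x-V\lambda)+\langle y,q(\lambda)\rangle+\tfrac12\|q(\lambda)\|^2\Big\}-\frac\gamma2\|y\|^2 .$$

This function is convex in $x$ by partial minimization, and concave in $y$ as a minimum of concave functions. The inner minimizer $\lambda$ is unique, and
$$\nabla F_V=\big(\nabla H(x-V\lambda),\;q(\lambda)-\gamma y\big).$$
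The two components have norms at most $1$ and $2$. Moreover, $F_V+\frac{1+\gamma}2\|y\|^2$ is the infimal convolution of the convex $\kappa$-smooth function $H(x)+\frac12\|y\|^2$ with the indicator of a compact convex set. Hence $F_V$ is $3\kappa$-smooth.

**The loss.** Let $f$ be the sum of $N$ independent copies of $F_V$ on disjoint variables. The domains are the corresponding products of balls, with unused coordinates fixed at zero. Then $f\in\mathcal F$. Both the primal function and the answer to any call decompose over the copies. From now on we examine one copy and condition on all the others.

### A.2 Supporting Lemmas

Let $\Phi_V$ be the primal function of $F_V$.

**Lemma 7.** We have $\min\Phi_V=0$. If some leaf $i$ satisfies $\mathrm{dist}(g_i,\mathrm{span}\{x_i\})\ge1/2$, then $\Phi_V(x)\ge\gamma/(128M^2)$.

*Proof.* Exchange the maximum over $y$ with the minimum over $\lambda$. The maximizer $y=q(\lambda)/\gamma$ is feasible, so
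$$\Phi_V(x)=\min_{\lambda\in\Delta_M}\Big\{H(x-V\lambda)+\frac{\gamma+\gamma^2}2\|\lambda-\mathbf 1/M\|^2\Big\}.$$
This is nonnegative and vanishes at $V\mathbf 1/M$.

If $\lambda_i\le1/(2M)$, the second term is at least $\gamma/(8M^2)$. Otherwise, block $i$ shows that $\|x-V\lambda\|\ge\rho^{-K}/(8M)$. The claim then follows from (2) and $H(s)\ge\frac12\min\{\|s\|,\kappa\|s\|^2\}$. ∎

Fix a call. Say that two points of the copy are *adjacent* if they are its answers to losses $f_0$ and $f_0+\langle v,\cdot\rangle$, in either order. Here $f_0$ must be convex-concave, $7$-Lipschitz and $3\kappa$-smooth, and $\|v\|\le7\tau$. Two points are *linked* if they are equal or joined by at most two adjacencies. The next lemma is our only use of privacy.

**Lemma 8.** Linked answers produce $(4,126\alpha)$-close releases.

*Proof.* Consider adjacent answers. Add the other copies to $f_0$, obtaining a $7\sqrt N$-Lipschitz loss. Start with the dataset consisting only of this loss. Add $(|I|/k)\langle v,\cdot\rangle$ to $k=\min\{|I|,\lceil1/\varepsilon\rceil\}$ samples in the batch $I$.

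Since $n\varepsilon\ge1$, we have $(|I|/k)\|v\|\le7n\varepsilon\tau=7\sqrt N$. The modified samples therefore lie in $\mathcal F$. The batch average changes by exactly $\langle v,\cdot\rangle$.

Now $k\varepsilon\le2$ and $\delta/\varepsilon\le\alpha$, so Lemma 1 makes the releases $(2,15\alpha)$-close. Two adjacencies give $(4,15(1+e^2)\alpha)$-closeness. ∎

**Optimality conditions.** Let $(x,y)$ be the answer to $F_V$, and let $\lambda$ be its inner minimizer. Put $p=V\lambda$, $q=q(\lambda)$ and $w=\nabla H(x-p)$.

The unconstrained minimizer of $H(\cdot-p)+\frac{\mu_x}2\|\cdot-c_x\|^2$ lies on the segment $[c_x,p]$. It is feasible and hence equals $x$. This gives
$$w=\mu_x(c_x-x)=a(c_x-p),\qquad\frac1a=\max\Big\{\frac1{\mu_x}+\frac1\kappa,\;\|c_x-p\|\Big\}.\tag{3}$$
The condition for $y$ is
$$y=\mathrm{proj}\Big(\frac{\mu_yc_y+q}{\mu_y+\gamma}\Big)=\frac{\mu_yc_y+q}{\bar b}\quad\text{for some }\bar b\ge\mu_y+\gamma.\tag{4}$$
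Equivalently, $y=\mathrm{proj}(c_y+\nabla_yF_V/\mu_y)$. As $c_y$ is feasible, the vector $u=\mu_y(y-c_y)$ has norm at most $2$. Finally, $\lambda$ is supported on the smallest coordinates of
$$\pi=-V^\top w+\gamma(y+q).\tag{5}$$
These conditions characterize the answer, for any matrix $V$ whose columns lie in the unit ball.

Let $b=\min\{1,\mu_y+\gamma\}$. The call is *strong at depth $t$* if $ab\,r_t^2\eta^2\ge\gamma^2$, and *weak at depth $t$* otherwise. It *uses* a node if $\lambda$ has positive mass on a leaf of that node's subtree.

A call *predicts* a node $\nu$ of depth $t<K$ if the following holds for some set $J$ of $4P$ leaves, lying in the subtrees of distinct children of $\nu$. The vector $(\langle g_\nu,h_{i_{t+1}}\rangle)_{i\in J}$ is within $\ell_\infty$-distance $4\eta$ of
$$W_J=\mathrm{span}\big\{\mathbf 1,\;(\langle c_x,v_i\rangle)_{i\in J},\;(c_{y,i})_{i\in J}\big\}.$$

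**Lemma 9.** Let $\nu$ have depth $t<K$. A call that is strong at depth $t$ and uses at least $4P$ children of $\nu$ predicts $\nu$.

*Proof.* Choose $J$ in the support of $\lambda$, with one leaf for each of $4P$ used children. Let $\Lambda>0$ be the total mass under $\nu$. By (3)–(5),
$$\pi_i=a\langle p,v_i\rangle-a\langle c_x,v_i\rangle+\frac{\gamma\mu_y}{\bar b}c_{y,i}+\beta\Big(\lambda_i-\frac1M\Big),\qquad\beta=\gamma^2\Big(1+\frac1{\bar b}\Big)\le\frac{2\gamma^2}b .$$

We split $\langle p,v_i\rangle$ by depth. The blocks above $\nu$ contribute equally for all $i\in J$. Block $\nu$ of $p$ equals $\Lambda r_t(g_\nu+\eta\bar h)$ for some $\bar h$ with $\|\bar h\|\le1$. The deeper blocks contribute at most $4\Lambda r_{t+1}^2\le\Lambda r_t^2\eta^2$ in absolute value. Thus, for $i\in J$,
$$\langle p,v_i\rangle=\mathrm{const}+\Lambda r_t^2\eta\big(\langle g_\nu,h_{i_{t+1}}\rangle+s_i\big),\qquad|s_i|\le2\eta .$$
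Because the call is strong and $\lambda_i\le\Lambda$, we also have $\beta\lambda_i/(a\Lambda r_t^2\eta)\le2\eta$. The numbers $\pi_i$ are equal on $J$. Dividing them by $a\Lambda r_t^2\eta$ proves the claim. ∎

**Lemma 10.** Let $j$ be a node of depth $t+1$. Let $\Pi$ be an orthogonal projection that fixes $c_x$ and all blocks outside the subtree of $j$. Suppose that the call does not use $j$, or that it is weak at depth $t$. Then its answers to $F_V$ and $F_{\Pi V}$ are linked.

*Proof.* If $j$ is unused, then $\Pi p=p$, and so $\Pi w=w$ by (3). The same triple $(x,y,\lambda)$ then satisfies (3)–(5) for $\Pi V$, and the answers are equal.

Suppose now that the call is weak. Use primes for the quantities associated with $\Pi V$. Let $R=2r_{t+1}$, which bounds $\|(I-\Pi)V\lambda''\|$ for every $\lambda''\in\Delta_M$. Weakness and (2) give
$$abR^2\le\frac{4\gamma^2}{\eta^2\rho^2}=\tau^2,\qquad R\ge\tau,\qquad b\ge\tau.\tag{6}$$

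*Step 1: comparing the answers.* Add the inequalities $\langle\pi,\lambda'-\lambda\rangle\ge0$ and $\langle\pi',\lambda-\lambda'\rangle\ge0$. Since $\Pi w'=w'$ and $(I-\Pi)w=-a(I-\Pi)V\lambda$, we obtain
$$\langle w-w',p'-p\rangle+\langle y-y',q-q'\rangle+\|q-q'\|^2\le a\big\langle(I-\Pi)V\lambda,(I-\Pi)V\lambda'\big\rangle\le aR^2 .$$
By (3), $p'-p=w/a-w'/a'$. The first term on the left therefore equals
$$\frac12\Big(\frac1a+\frac1{a'}\Big)\|w-w'\|^2+\frac12\Big(\frac1a-\frac1{a'}\Big)\big(\|w\|^2-\|w'\|^2\big).$$
The last product is nonnegative, because $1/a$ and $\|w\|$ are both nondecreasing functions of $\|c_x-p\|$.

By (4) and firm nonexpansiveness of projection, the second and third terms on the left are at least $(\mu_y+\gamma)\|y-y'\|^2$ and $(\mu_y+\gamma)^2\|y-y'\|^2$, respectively. Hence
$$\|w-w'\|\le\sqrt2\,aR,\qquad\|u-u'\|=\mu_y\|y-y'\|\le\sqrt{ab}\,R\le\tau.\tag{7}$$

*Step 2: linking the answers.* Write $X,Y$ for free variables. The linear loss $\langle w,X\rangle+\langle u,Y\rangle$ has answer $(x,y)$, since this feasible point is stationary for the regularized problem. Likewise, the primed linear loss has answer $(x',y')$.

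If $b=1$, then (6) and (7) give $\|w-w'\|\le\sqrt2\tau^2/R\le\sqrt2\tau$. The two linear losses then show that the answers are adjacent.

If $b<1$, then $\mu_y\le b$. Put $\theta=\tau/b\le1$, and choose a unit vector $\mathbf e$ such that $y+\theta\mathbf e$ is feasible. Define
$$f_0(X,Y)=\langle w,X\rangle+\langle u,Y\rangle+\frac1\theta\langle\mathbf e,Y-y\rangle\langle w'-w,X-x\rangle .$$
Its bilinear part has norm $\|w-w'\|/\theta\le\sqrt2\,abR/\tau\le\sqrt2$. So $f_0$ is $7$-Lipschitz and $3\kappa$-smooth. Its answer is $(x,y)$.

Since $x'-x=(w-w')/\mu_x$, the gradient of $f_0$ at $(x',y+\theta\mathbf e)$ is
$$\Big(w',\;u-\frac{\|w-w'\|^2}{\mu_x\theta}\,\mathbf e\Big).$$
This point therefore becomes the answer when we add the linear term
$$\Big(\mu_y\theta+\frac{\|w-w'\|^2}{\mu_x\theta}\Big)\langle\mathbf e,Y\rangle .$$
Using $a\le\mu_x$, its coefficient is at most $\tau+2abR^2/\tau\le3\tau$. This is the first adjacency.

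The point $(x',y+\theta\mathbf e)$ is also the answer to $\langle w',X\rangle+\langle u+\mu_y\theta\mathbf e,Y\rangle$. By (7), this differs from the primed linear loss by a linear term of norm at most $2\tau$. This is the second adjacency. ∎

### A.3 Proof of Theorem 5

**Surrogate runs.** Let $U_{\nu,k}\subset\mathbb R^m$ be the span of the $\nu$-blocks of all centers $c_x$ used in phases $1,\dots,k$. Fix a leaf $i$. Let $\Pi_k$ project each block $\nu$ in the subtree of $i_k$, including $i_k$ itself, onto $U_{\nu,k}$. It leaves the other blocks unchanged, and it fixes every center $c_x$ of phase $k$.

The *$i$-surrogate* of an answer in phase $k$ is the answer of the same call to $F_{\Pi_kV}$. In the *$i$-surrogate run*, the mechanisms receive these surrogates in the copy under consideration. Write $\mathbb P_i$ for probability in this run, and $\mathbb P$ for probability in the real run. Both include the randomness of $V$. Define the following events.

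- $\mathcal L_{i,k}$, for $0\le k\le K$: every answer in phases $1,\dots,k$ is linked to its $i$-surrogate. This depends on $i$ only through $i_k$.
- $\mathcal B_{i,k}$, for $0\le k<K$: some call of phase $k+1$ predicts $i_k$.
- $\mathcal B_{i,K}$: the output satisfies $\mathrm{dist}(g_i,\mathrm{span}\{\tilde x_i\})<1/2$.

**Step 1: finding a hidden leaf.** Suppose that none of the events $\mathcal L_{i,k}\cap\mathcal B_{i,k}$ occurs in the real run. We construct a path satisfying $\mathcal L_{i,K}$, starting from the vacuous event $\mathcal L_{i,0}$.

Given $i_k$ with $k<K$ and $\mathcal L_{i,k}$, no call of phase $k+1$ predicts $i_k$. By Lemma 9, the calls of that phase which are strong at depth $k$ together use at most $P(4P-1)<B$ children of $i_k$. Choose $i_{k+1}$ among the remaining children. Every call of the phase either is weak at depth $k$ or does not use $i_{k+1}$. Lemma 10 then gives $\mathcal L_{i,k+1}$.

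At the resulting leaf, $\mathcal B_{i,K}$ fails. Lemma 7 yields
$$\Phi_V(\tilde x)\ge\gamma/(128M^2).\tag{8}$$

**Step 2: the bad events are unlikely in a surrogate run.** We claim that
$$\mathbb P_i(\mathcal B_{i,k})\le(B+1)e^{-m/25}+PM^{-9P}.\tag{9}$$
Let $\nu=i_k$. The random vectors in block $\nu$ are $g_\nu$ and, if $k<K$, the vectors $h_j$ of its children. Condition on the vectors in all other blocks.

Block $\nu$ is projected in each of the phases $1,\dots,k$. The releases in those phases therefore depend on its vectors only through inner products with the centers already chosen. Reveal these inner products as the centers are chosen. Then reveal the inner products with the centers of phase $k+1$, or with $\tilde x_\nu$ if $k=K$. Pad with further directions, so that the revealed subspace has dimension exactly $KP+1\le m/2$.

Each direction is chosen before the coordinates along it are seen. By rotational invariance and induction, the revealed coordinates have the same law as for a fixed subspace. Given the history, the residuals $g_\nu^\perp,h_j^\perp$ are independent and uniform on spheres of known radii in the orthogonal complement.

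The projection of a uniform unit vector onto $m'$ dimensions has squared norm at most $m'/(2m)$ with probability at most $\exp(\frac{m'}2(\frac12-\log2))$ [14, Lemma 2.2]. Here $m'\ge m/2$. Hence all residuals have norm at least $1/2$, except with probability $(B+1)e^{-m/25}$. This proves (9) for $k=K$.

For $k<K$, condition on a history with these residual norms, and on $g_\nu$. All spaces $W_J$ for the calls of phase $k+1$ are now fixed. The variables $\langle g_\nu,h_j\rangle$ are independent. Each has density at most $4\sqrt m$, because one coordinate of a uniform unit vector in dimension $3\le m'\le m$ has density at most $\sqrt m$.

Fix a call and a set $J$. Choose a maximal minor of largest absolute value in a basis matrix of $W_J$. By Cramer's rule, it selects at most three coordinates such that, on $W_J$, every other coordinate is a linear combination of them with coefficients in $[-1,1]$.

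For a vector within $4\eta$ of $W_J$, the selected coordinates thus confine each other coordinate to an interval of length $32\eta$. There are at least $4P-3\ge P$ other coordinates. Since $128\sqrt m\le M^7$, the probability of this event is at most $(128\eta\sqrt m)^P\le M^{-13P}$. A union bound over $P$ calls and at most $M^{4P}$ sets $J$ proves (9).

**Step 3: returning to the real run.** Fix $V$ and $i$. Consider a hybrid run that uses the real answer whenever it is linked to its $i$-surrogate, and uses the surrogate otherwise. By Lemmas 1 and 8, the hybrid and surrogate transcripts are $(4KP,126KP\alpha)$-close. The hybrid and real runs coincide until the first unlinked answer. Averaging over $V$ gives
$$\mathbb P(\mathcal L_{i,k}\cap\mathcal B_{i,k})\le e^{4KP}\,\mathbb P_i(\mathcal B_{i,k})+126KP\alpha .$$
Our parameters satisfy
$$M(K+1)(B+1)\le e^{5KP},\qquad e^{4KP}\le M^{3P},\qquad(K+1)P\le M,\qquad m/25=12KP.$$
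Sum over the $M(K+1)$ pairs $(i,k)$ and apply (9). The total probability is at most
$$e^{-3KP}+M^{2-6P}+126M^3\alpha<\tfrac12 .$$
So (8) holds with probability at least $1/2$.

**Step 4: summing over copies.** The argument applies to each of the $N$ copies, and $LD=14N$. Therefore
$$\frac{\mathbb E[\Phi(\tilde x)-\min\Phi]}{LD}\ge\frac{\gamma}{3584M^2}=\frac{1}{7168M^{22}}\min\Big\{\tau^{\frac K{K+1}},\;\kappa^{\frac1{2K+1}}\tau^{\frac{2K}{2K+1}}\Big\}.$$
Substituting $\tau\ge\alpha/\sqrt{4Mm}$ and $M=(2P)^{2K}$ gives the stated bound on average over $f$. Some fixed $f\in\mathcal F$ therefore satisfies it. ∎
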